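# Agnostic Learning of Halfspaces and Multi-index Models under Dependent Marginals via Random External Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning in a smoothed model. An adversary fixes a distribution of labeled examples in $\mathbb R^d$, and nature applies a small random external field to the marginal without changing the labeling rule. The marginal is unknown and its coordinates may be dependent. It can be any distribution on $\{\pm1\}^d$ whose covariance is bounded under every external field, or any strongly log-concave distribution.

Our main result is an algorithm that draws $Md$ examples, runs in time $\widetilde O(Md^3)$, and finds a subspace of dimension at most $M$. Up to error $\epsilon$, this subspace suffices for all Lipschitz multi-index predictors and losses at once. The quantity $M$ is doubly exponential in the remaining parameters and independent of $d$.

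As applications, we learn halfspaces, and arbitrary functions of $k$ halfspaces, to error $\mathrm{OPT}+\epsilon$ with these resources under:

- **Smoothed product distributions**, in the model of Kalai, Samorodnitsky and Teng. The previous bound was $d^{\mathrm{poly}(1/\epsilon)}$, even for one halfspace.
- **High-temperature Ising models and well-conditioned log-concave distributions** with a perturbed field. The algorithm does not learn the marginal.

We also show that Statistical Query algorithms still need an exponential dependence on $1/\epsilon$ after smoothing.

## 1 Introduction

This paper gives a dimension-reduction method for agnostic learning under unknown marginals that have been slightly perturbed at random. We begin with the simplest question it answers.

**Motivation: Halfspaces under Smoothed Product Distributions.** An agnostic learner receives examples with arbitrary labels. It must achieve error $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the smallest error in a given class. For halfspaces under a product distribution on $\{\pm1\}^d$, polynomial regression does this in time $d^{\mathrm{poly}(1/\epsilon)}$ [KKMS08, BOW10]. Under the uniform distribution, the exponent must grow with $1/\epsilon$ for Statistical Query (SQ) algorithms, because majorities correlate with parities [BFJ+94, KKMS08].

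Kalai, Samorodnitsky and Teng [KST09] proposed perturbing the bias of every bit at random after the labeling rule is fixed. In this model they agnostically learn decision trees in polynomial time, by locating large Fourier coefficients. A dense halfspace need not have any large Fourier coefficient, and to our knowledge smoothing was not known to help for this class.

> *Can halfspaces be learned to error $\mathrm{OPT}+\epsilon$ under smoothed product distributions in time $F(\epsilon)\,\mathrm{poly}(d)$?*

**Broader View: Multi-index Models in a Random Field.** A multi-index model is a function $g(Wx)$, where $W$ has a small number $k$ of rows. Cornacchia, Mikulincer and Mossel [CMM25] showed that a random bias makes Gaussian single-index models and Boolean juntas easy to learn. They left general multi-index models open. Biasing bits and shifting a Gaussian are both instances of the following operation.

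**Definition 1.1 (Smoothed Field).** Let $D$ be a distribution on $\mathbb R^d\times\mathcal Y$, with $\mathcal Y$ finite. For $\theta\in\mathbb R^d$, let $D_\theta(dx,dy)\propto e^{\theta\cdot x}D(dx,dy)$. For $\sigma\in(0,1]$, a random field $\theta$ is *$\sigma$-smoothed* if one of the following holds:

- **(G)** $\theta\sim\mathcal N(\theta_0,\sigma^2I)$ for a fixed $\theta_0$.
- **(U)** $\theta_i=f_i(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$, and the $f_i$ are fixed smooth functions with $\sigma\le f_i'\le2$ and $|f_i''|\le4$.

The conditional law of $y$ given $x$ is the same under $D$ and $D_\theta$. The field is drawn once, and the learner sees only examples from $D_\theta$.

> *Does a random field make multi-index models tractable when the labels are arbitrary and the marginal is unknown and dependent?*

We answer both questions affirmatively.

### 1.1 Our Results

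| Class | Smoothed marginal | Prior time | Our samples | Our time |
|---|---|---|---|---|
| Functions of $k$ halfspaces | product on $\{\pm1\}^d$ | $d^{\mathrm{poly}(k/\epsilon)}$ | $Md$ | $\widetilde O(Md^3)$ |
| $L$-Lipschitz $k$-index models | regular (Definition 1.2) | $d^{\mathrm{poly}(kL/\epsilon)}$ | $Md$ | $\widetilde O(Md^3)$ |

*Table 1: All entries achieve error $\mathrm{OPT}+\epsilon$. The prior bounds come from polynomial regression. $M$ does not depend on $d$.*

#### 1.1.1 Dimension Reduction under Regular Marginals

Our only assumption on the marginal is a weak Poincaré inequality for polynomials.

**Definition 1.2 (Regular Marginal).** Let $\kappa\ge1$. The marginal of $D$ is *$\kappa$-regular* if $D_\theta$ is defined for all $\theta$ and, for every $\theta$ and every polynomial $p$,
$$\mathrm{Var}_\theta[p(x)]\le\sum_{j\ge1}\kappa^{2j}\,\mathbf E_\theta\|\nabla^jp(x)\|_F^2 .$$

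Strongly log-concave distributions are regular. So is every distribution on $\{\pm1\}^d$ whose covariance is bounded under all fields (Lemma 3.1).

**Theorem 1.3 (Dimension Reduction).** Let $D$ have a $\kappa$-regular marginal and let $\theta$ be $\sigma$-smoothed. Let $k,L\ge1$ and $\epsilon,\beta\in(0,1/2)$. For some
$$M=\big(2/(\sigma\beta)\big)^{2^{\mathrm{poly}(k,L,\kappa,|\mathcal Y|,1/\epsilon)}},$$
Algorithm 1 draws $Md$ examples from $D_\theta$, runs in time $\widetilde O(Md^3)$, and returns a subspace $V$ of dimension at most $M$. With probability at least $1-\beta$ over $\theta$ and the examples, the following holds.

Let $W\in\mathbb R^{k\times d}$ have rows of norm at most $1$, and let $\psi:\mathbb R^k\times\mathcal Y\to[0,1]$ be $L$-Lipschitz in its first argument. Then there are $b\in\mathbb R^k$ and a matrix $W'$ with rows in the unit ball of $V$ such that
$$\mathbf E_\theta[\psi(W'x+b,y)]\le\mathbf E_\theta[\psi(Wx,y)]+\epsilon .$$

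The function $\psi$ combines the link and the loss. One subspace serves all $W$ and $\psi$, including those chosen after seeing $\theta$.

#### 1.1.2 Applications to Well-studied Concept Classes

**Theorem 1.4 (Functions of Halfspaces).** Fix any conditional law of $y\in\{\pm1\}$ given $x$. Then draw the marginal in one of the following ways.

- **(a)** The bits of $x\in\{\pm1\}^d$ are independent. The probabilities $\Pr[x_i=1]$ are drawn independently and uniformly from $[\nu_i-\alpha,\nu_i+\alpha]$, where $\nu_i\in[2\alpha,1-2\alpha]$.
- **(b)** $x\in\{\pm1\}^d$ has law proportional to $\exp(\frac12x^\top Jx+(h+\theta)\cdot x)$, with $\theta$ uniform on $[-\sigma,\sigma]^d$. Here $J$ is symmetric, $|h_i|\le\lambda$ and $\sum_j|J_{ij}|\le\lambda$ for all $i$, and the covariance is at most $\kappa^2I$ under every field.
- **(c)** $x$ has density proportional to $e^{-f(x)+\theta\cdot x}$, where $\kappa^{-2}I\preceq\nabla^2f\preceq\kappa^2I$ and $\theta$ is $\sigma$-smoothed.

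There is an algorithm that draws $Md$ examples, runs in time $\widetilde O(Md^3)$, and with probability $1-\beta$ outputs a classifier of error at most $\mathrm{OPT}+\epsilon$. Here $\mathrm{OPT}$ is taken over all Boolean functions of $k$ halfspaces. The quantity $M$ is independent of $d$, and it is $2^{2^{\mathrm{poly}(k/\epsilon)}}$ when $\alpha,\lambda,\kappa,\sigma,\beta$ are fixed.

Setting (a) is the model of [KST09]. The covariance condition in (b) holds with $\kappa^2=1/(1-\|J\|_{\rm op})$ whenever $0\preceq J\prec I$ [EKZ22]. The algorithm is not given $\nu,J,h,f$ or $\theta$.

In contrast to the case of decision trees, the dependence on $\epsilon$ cannot be polynomial for SQ algorithms.

**Proposition 1.5 (SQ Lower Bound).** Consider setting (a) with $k=1$, all $\nu_i=1/2$, $\epsilon$ sufficiently small and $d\ge1/\epsilon^2$. Any SQ algorithm that achieves error $\mathrm{OPT}+\epsilon$ with probability $2/3$ needs $2^{\Omega(1/\epsilon^2)}$ queries or tolerance $2^{-\Omega(1/\epsilon^2)}$.

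We do not know whether the doubly exponential $M$ can be made singly exponential.

### 1.2 Overview of Techniques

**Prior Techniques and Obstacles.** Our algorithm grows a subspace $V$ using low-degree moments conditioned on the label and on the projection onto $V$. This is the iterative scheme of [DIKZ25] for Gaussian marginals, and we use it with first and second moments only. There are two obstacles.

First, a relevant direction may be visible only in moments of high degree.

Second, outside Gaussian space, orthogonal directions need not be independent. A direction can even be independent of the label and still be needed. For example, if $x_1=y+\zeta$ and $x_2=\zeta$, then $x_2$ cancels the noise in $x_1$. We must therefore find the directions that interact with the label, then the directions that interact with those, and so on. We encode these interactions by *chains* of cumulant tensors.

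**Null Directions at a Random Field.** Differentiating a cumulant tensor in $\theta$ gives the cumulant tensor of the next order. Our structural result says that, at a random $\theta$, two vectors that each annihilate a tensor will jointly annihilate its derivative. Hence a large entry of the next tensor involves at most one undiscovered direction, and a conditional first moment finds that direction.

The vectors in question depend on $\theta$, and there are too many for a union bound. We instead move $\theta$ along a random curve and count the exceptional points using a determinant. The resulting bound has no dependence on $d$.

**From Chains to Prediction.** Once $V$ nearly contains all short chains, any $W$ splits into three parts. One lies close to $V$, one is small, and one is nearly independent of the first part and the label jointly. Freezing the third part costs almost nothing.

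### 1.3 Prior Work

Smoothed learning results cover decision trees and DNFs under product distributions [KST09], juntas under Markov random fields [CK25], and Gaussian single-index models and Boolean juntas learned by gradient descent [CMM25]. Our algorithm is spectral, and we make no claim about gradient descent.

A different model perturbs the input of the comparator and leaves the marginal unchanged [CKK+24, KM25]. The exponent of $d$ in those algorithms depends on the accuracy and the noise level; see [DK26] for lower bounds.

For the unperturbed Gaussian, error $\mathrm{OPT}+\epsilon$ has SQ complexity $d^{\mathrm{poly}(1/\epsilon)}$ [DKPZ21], while membership queries allow a fixed exponent [DKK+23]. Robust learning of multi-index models without smoothing is studied in [DIKZ25, DKM26]. The first round of our algorithm uses the statistics of sliced inverse regression and sliced average variance estimation [Li91, CW91].

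### 1.4 Notation and Preliminaries

Expectations are under $D_\theta$ unless stated otherwise, and $\bar x=x-\mathbf Ex$. We write $B[a_1,\dots,a_q]$ for a tensor evaluated on vectors, with a dot for an open slot. Arguments of tensors lie in the unit ball unless specified otherwise. The letter $C$ denotes a sufficiently large absolute constant. Running times count arithmetic operations.

A joint moment is the sum, over set partitions, of the products of the joint cumulants of the blocks. Conversely, a joint cumulant is the sum of the products of the block moments, with coefficient $(-1)^{b-1}(b-1)!$ for a partition with $b$ blocks. Cumulants of order at least two are unchanged by centering.

Let $\Lambda(\theta)=\log\mathbf E_De^{\theta\cdot x}$. Definition 1.2 applied to linear $p$ gives $\nabla^2\Lambda\preceq\kappa^2I$ everywhere. Hence $\bar x$ is *$\kappa$-subgaussian*, meaning that $\mathbf Ee^{a\cdot\bar x}\le e^{\kappa^2\|a\|^2/2}$ for all $a\in\mathbb R^d$.

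### 1.5 Organization

Section 2 proves Theorem 1.3, Section 3 proves Theorem 1.4, and Section 4 proves Proposition 1.5. Appendix A collects standard facts.

## 2 Dimension Reduction under a Random Field

The algorithm has parameters $R\ge2$ and $\delta\in(0,1)$, which are set in Section 2.5. Throughout, $\Gamma=(C\kappa R)^{CR}$.

> **Algorithm 1: Finding a sufficient subspace**
>
> Set $V_0=\{0\}$. For $r=0,\dots,R-1$, using fresh examples:
>
> 1. Take an orthonormal basis $e_1,\dots,e_n$ of $V_r$. Set $\delta'=\delta/(3|\mathcal Y|\Gamma(n+1)^R)$.
> 2. For each $\phi=\mathbf 1(y=c)\prod_{t=1}^p(e_{i_t}\cdot\bar x)$ with $0\le p\le R$, estimate $\mathbf E[\phi\bar x]$ to Euclidean error $\delta'$.
> 3. For each $\phi$ of the form $\mathbf 1(y=c)$ or $e_i\cdot\bar x$, estimate the symmetric matrix $\mathrm{Cov}(\phi,\bar x\bar x^\top)$ to operator-norm error $\delta'$.
> 4. Let $V_{r+1}$ be spanned by $V_r$, the vectors from Step 2, and the eigenvectors from Step 3 whose eigenvalues have magnitude at least $2\delta'$.
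>
> Return $V_R$.

### 2.1 Chains of Cumulants

We first bound derivatives in $\theta$ without any dependence on $d$. Iterating a Poincaré inequality over centered polynomials in this way follows [KS17, LL22].

**Lemma 2.1.** Let $\phi(x,y)$ be a fixed function of polynomial growth. For every $j\ge1$ and every $\theta$,
$$\|\nabla_\theta^j\,\mathbf E_\theta\phi\|_F\le(2\kappa)^jj!\,(\mathrm{Var}_\theta\,\phi)^{1/2}.$$

*Proof.* Let $\mathcal A_j(x)$ be the $j$-th derivative in $a$, at $a=0$, of $\exp(a\cdot x-\Lambda(\theta+a)+\Lambda(\theta))$. Then $\nabla^j\mathbf E_\theta\phi=\mathbf E[\phi\mathcal A_j]$, and $\mathbf E\mathcal A_j=0$ for $j\ge1$.

For a symmetric tensor $S$, let $p=\langle S,\mathcal A_j\rangle$. Differentiating the generating function in $x$ gives
$$\partial_{i_1}\cdots\partial_{i_r}p=\frac{j!}{(j-r)!}\,\langle S_{i_1\dots i_r},\mathcal A_{j-r}\rangle,$$
where $S_{i_1\dots i_r}$ is the corresponding slice of $S$.

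Let $\alpha_j$ be the least constant such that $\mathbf E\langle S,\mathcal A_j\rangle^2\le\alpha_j(j!)^2\|S\|_F^2$ for all $S$. Then $\alpha_0=1$, and regularity gives $\alpha_j\le\sum_{r=1}^j\kappa^{2r}\alpha_{j-r}$. By induction, $\alpha_j\le(2\kappa^2)^j$. The lemma follows by applying Cauchy–Schwarz to $\mathrm{Cov}(\phi,p)$. ∎

For $c\in\mathcal Y$ and $j\ge1$, define
$$T_j^c=\nabla^j\Pr\nolimits_\theta[y=c],\qquad K_j=\nabla^{j+1}\Lambda .$$
Thus $T_j^c[a_1,\dots,a_j]$ is the joint cumulant of $\mathbf 1(y=c)$ and the variables $a_i\cdot x$. Likewise, $K_j[v,a_1,\dots,a_j]$ is the joint cumulant of $v\cdot x$ and the variables $a_i\cdot x$. Lemma 2.1 gives
$$\|T_j^c\|_F\le(2\kappa)^jj!,\qquad\|K_j[v,\cdot,\dots,\cdot]\|_F\le\kappa(2\kappa)^jj!\,\|v\|.\tag{1}$$
We regard $K_j$ as a linear map from vectors to tensors of order $j$.

**Definition 2.2 (Chains).** A *type* is a tuple $\pi=(c;j_1,\dots,j_s)$ with $c\in\mathcal Y$ and all $j_i\ge1$. Its *length* is $s$ and its *weight* is $\sum_ii\,j_i$.

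The *chain tensor* $B_\pi(\theta)$ is obtained from $T^c_{j_1}$ by applying $K_{j_2},\dots,K_{j_s}$ in turn, each to the last slot of the current tensor. A *chain vector* of type $\pi$ is obtained by filling all slots of $B_\pi$ except the last with vectors from the unit ball. We write $\mathrm{gap}(\pi,V)$ for the largest distance from such a vector to a subspace $V$.

Explicitly, the chain vectors of length one are $T_j^c[a_1,\dots,a_{j-1},\cdot]$. A chain vector $v$ extends to the chain vectors $K_j[v,a_1,\dots,a_{j-1},\cdot]$.

We use three properties. Let $\pi^{+i}$ denote $\pi$ with $j_i$ increased by one.

- **(P1)** $B_\pi$ is symmetric in its last $j_s$ slots.
- **(P2)** The directional derivative $\partial_bB_\pi$ is the sum over $i\le s$ of the tensors $B_{\pi^{+i}}$, with $b$ placed in the new slot of the $i$-th factor. This is the product rule.
- **(P3)** If $\pi$ has weight at most $R$, then $B_\pi$, $\nabla B_\pi$ and $\nabla^2B_\pi$ have Frobenius norm at most $\Gamma$ for every $\theta$.

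For (P3), applying a linear map to one slot multiplies the Frobenius norm by at most the operator norm of the map. Now use (1) and (P2).

### 2.2 Structural Result for Random Fields

Let $B$ be a tensor of order $q\ge2$. Call a tuple $a=(a_1,\dots,a_q)$ of vectors in the unit ball *$\delta$-null* for $B$ if, for all $z_1,\dots,z_q$ in the unit ball,
$$|B[z_1,\dots,z_{q-1},a_q]|\le\delta\quad\text{and}\quad|B[z_1,\dots,z_{q-2},a_{q-1},z_q]|\le\delta .$$

**Proposition 2.3 (Structural Result).** Let $B(\theta)$ be a smooth tensor field of order $q\ge2$ with $\|\nabla B\|_F,\|\nabla^2B\|_F\le\Gamma$ everywhere. Let $\theta$ be $\sigma$-smoothed, let $\epsilon,\beta\in(0,1)$, and let $\delta\le(\sigma\beta\epsilon/(2\Gamma))^C$. With probability at least $1-\beta$, every tuple $a$ that is $\delta$-null for $B(\theta)$ satisfies
$$|\partial_bB(\theta)[a]|\le\epsilon\quad\text{for all }\|b\|\le1 .$$

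We first prove a deterministic statement about curves.

**Lemma 2.4.** Let $A(s)$, for $s\in[0,1]$, be a smooth curve of tensors of order $q\ge2$. Suppose that $\int_0^1(\|A'\|_F^2+\|A''\|_F^2)\,ds\le Q^2$, where $Q\ge1$, and let $\epsilon\in(0,1)$. Call $s$ *exceptional* if some $\delta$-null tuple $a$ for $A(s)$ has $|A'(s)[a]|\ge\epsilon$. Then the exceptional set has measure $O(\delta Q^{10}/\epsilon^{11})$.

*Proof.* By Cauchy–Schwarz, $\|A'(s)\|_F\le2Q$ and $\|A'(s)-A'(t)\|_F\le Q\sqrt{|s-t|}$. Set
$$N=\lceil17Q^2/\epsilon^2\rceil,\qquad\ell=\big(\epsilon/(8NQ)\big)^2,\qquad\Delta=16N\delta/\epsilon .$$
We claim that no interval of length $\ell$ contains $N$ exceptional points at pairwise distance at least $\Delta$.

Suppose that $s_1,\dots,s_N$ are such points, with witnesses $a^1,\dots,a^N$. View each tensor as a matrix whose columns are indexed by the last slot. Put
$$u_i=a^i_q,\qquad z_i=a^i_1\otimes\dots\otimes a^i_{q-1},\qquad H=A'(s_1).$$

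Fix $i\ne j$. The function $z_j^\top A(s)u_i$ has magnitude at most $\delta$ at $s_i$, by the first null condition for $a^i$. It also has magnitude at most $\delta$ at $s_j$, by the second null condition for $a^j$. So at some point between $s_i$ and $s_j$, its derivative has magnitude at most $2\delta/\Delta=\epsilon/(8N)$.

On the whole interval, $\|A'(s)-H\|_F\le\epsilon/(8N)$. Therefore
$$|z_j^\top Hu_i|\le\frac\epsilon{4N}\quad(i\ne j),\qquad|z_i^\top Hu_i|\ge\frac{3\epsilon}4 .$$
Let $Z$ and $U$ have columns $z_i$ and $u_i$. The last display shows that every singular value of $Z^\top HU$ is at least $\epsilon/2$.

Take QR factorizations $Z=Z_0R_Z$ and $U=U_0R_U$. The columns of $Z$ and $U$ have norm at most one, so $|\det R_Z|,|\det R_U|\le1$. The AM–GM inequality for the squared singular values gives
$$(\epsilon/2)^N\le|\det(Z^\top HU)|\le|\det(Z_0^\top HU_0)|\le(\|H\|_F^2/N)^{N/2}.$$
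Hence $N\le16Q^2/\epsilon^2$, a contradiction. This proves the claim.

By taking a maximal $\Delta$-separated subset, we see that the exceptional points in an interval of length $\ell$ have measure at most $2N\Delta$. The total measure is at most $2N\Delta\lceil1/\ell\rceil=O(\delta Q^{10}/\epsilon^{11})$. ∎

*Proof of Proposition 2.3.* Write $\theta_i=\tau_i(g_i)$ with $g\sim\mathcal N(0,I)$. In case (G), $\tau_i$ is affine with slope $\sigma$. In case (U), $\tau_i=f_i\circ\Phi$, where $\Phi$ is the normal distribution function. In both cases $|\tau_i'|\le1$ and $|\tau_i''|\le2$. So $\widetilde B(g)=B(\tau(g))$ satisfies $\|\nabla\widetilde B\|_F\le\Gamma$ and $\|\nabla^2\widetilde B\|_F\le3\Gamma$.

*Step 1: Passing to Gaussian coordinates.* Set $t=\beta\epsilon^2/(160\Gamma^2)$ and $\epsilon_1=\sigma t\epsilon/8$. We show that, except with probability $\beta/2$, every tuple $a$ satisfies
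$$\|\nabla_\theta B[a]\|\ge\epsilon\ \Longrightarrow\ \|\nabla_g\widetilde B[a]\|\ge2\epsilon_1 .\tag{2}$$

In case (G) this always holds. In case (U), let $I=\{i:\min(U_i,1-U_i)\le t\}$. With the other coordinates fixed,
$$\sup_{U_i}\|\partial_iB\|_F^2\le\int_0^1\big(2\|\partial_iB\|_F^2+8\|\partial_i^2B\|_F^2\big)\,dU_i .$$
Since $\Pr[i\in I]=2t$, we get $\mathbf E\sum_{i\in I}\|\partial_iB\|_F^2\le20t\Gamma^2$. By Markov's inequality, this sum is at most $\epsilon^2/4$ except with probability $\beta/2$.

On that event, if $\|\nabla_\theta B[a]\|\ge\epsilon$, then the coordinates of $\nabla_\theta B[a]$ outside $I$ have norm at least $\epsilon/2$. For $i\notin I$ we have $\tau_i'\ge\sigma t/2$, because $\Phi'\ge\frac12\min(\Phi,1-\Phi)$. This proves (2).

*Step 2: A random curve.* We use a Gaussian rotation, as in [Kan11]. Let $\xi$ be an independent copy of $g$, and set
$$g(s)=g\cos s+\xi\sin s,\qquad A(s)=\widetilde B(g(s)).$$
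For every $s$, the pair $(g(s),g'(s))$ has the same law as $(g,\xi)$.

Let $F$ be one entry of $\widetilde B$. Its first derivative along the curve at $s=0$ is $\xi\cdot\nabla F$. Its second derivative is
$$\big(\xi^\top\nabla^2F\,\xi-\mathrm{tr}\,\nabla^2F\big)+\big(\mathrm{tr}\,\nabla^2F-g\cdot\nabla F\big).$$
Given $g$, the first bracket has mean zero and variance $2\|\nabla^2F\|_F^2$. The second bracket is the Ornstein–Uhlenbeck generator applied to $F$. By Gaussian integration by parts, its second moment is $\mathbf E\|\nabla^2F\|_F^2+\mathbf E\|\nabla F\|^2$. Summing over the entries,
$$\mathbf E\int_0^1(\|A'\|_F^2+\|A''\|_F^2)\,ds\le2\Gamma^2+3(3\Gamma)^2=29\Gamma^2 .$$

Apply Lemma 2.4 with threshold $\epsilon_1$ and $Q^2=232\Gamma^2/\beta$. Its hypothesis fails with probability at most $\beta/8$. The probability that $s$ is exceptional does not depend on $s$, so it equals the expected measure of the exceptional set. Thus
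$$\Pr[0\text{ is exceptional}]\le\beta/8+O(\delta Q^{10}/\epsilon_1^{11})\le\beta/4 .$$

*Step 3: Conclusion.* Suppose that $g$ admits a $\delta$-null tuple $a$ with $\|\nabla_g\widetilde B[a]\|\ge2\epsilon_1$. Given $g$, the variable $A'(0)[a]$ is a centered Gaussian with standard deviation at least $2\epsilon_1$. So $0$ is exceptional with conditional probability at least $1/2$. Such $g$ therefore have probability at most $\beta/2$. Combining this with (2) completes the proof. ∎

### 2.3 Finding the Relevant Directions

Call a sequence $V_0\subseteq\dots\subseteq V_R$ *$\delta$-closed* if the following holds for all $r<R$, $j\le R$ and $c\in\mathcal Y$. For all unit $u\perp V_{r+1}$, all $v,v_1,\dots,v_{j-1}$ in the unit ball of $V_r$, and all $a$ in the unit ball of $\mathbb R^d$:

- **(C1)** $|T_j^c[v_1,\dots,v_{j-1},u]|\le\delta$ and $|K_j[v,v_1,\dots,v_{j-1},u]|\le\delta$.
- **(C2)** $|T_2^c[a,u]|\le\delta$ and $|K_2[v,a,u]|\le\delta$.

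**Lemma 2.5.** For some $M_0=(|\mathcal Y|\Gamma/(\delta\beta))^{R^{O(R)}}$ and every $\theta$, Algorithm 1 can be implemented with $M_0d$ examples in time $\widetilde O(M_0d^3)$. With probability at least $1-\beta/2$, it produces a $\delta$-closed sequence with $\dim V_R\le M_0$.

*Proof.* First assume that all estimates have the stated accuracy.

*Closure.* We have $|\mathbf E[\phi\,(u\cdot\bar x)]|\le\delta'$ for every $\phi$ in Step 2. Consider a product of at most $R$ forms $v\cdot\bar x$ with $v$ in the unit ball of $V_r$, possibly multiplied by a label indicator. It is a combination of the functions $\phi$ whose coefficients have total magnitude at most $|\mathcal Y|(n+1)^R$.

Expand a cumulant in (C1) into moments. In each term, the block containing $u\cdot\bar x$ has magnitude at most $|\mathcal Y|(n+1)^R\delta'$. By subgaussianity, the other blocks and the sum over partitions contribute a factor of at most $\Gamma$. This gives (C1).

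The matrices in Step 3 are $T_2^c$ and $K_2[e_i,\cdot,\cdot]$. Each maps $u$ to a vector of norm at most $3\delta'$. This gives (C2).

*Dimension.* By (1), each of these matrices has at most $(\Gamma/\delta')^2$ eigenvalues of magnitude at least $\delta'$. By Weyl's inequality, its estimate contributes at most that many vectors. Hence
$$\dim V_{r+1}+2\le\big((\dim V_r+2)|\mathcal Y|\Gamma/\delta\big)^{O(R)},$$
which gives the dimension bound. The algorithm aborts if this bound is exceeded.

*Estimation.* Each estimate can be obtained, with failure probability $\beta'$, from $d\cdot\mathrm{poly}(\Gamma/(\delta'\beta'))$ examples, as follows.

- By Chebyshev's inequality, that many examples determine $\mathbf Ex$ and the label probabilities to error $(\delta'/\Gamma)^C$. Centering with these estimates changes each target by at most $\delta'/4$.
- Chebyshev's inequality also handles Step 2, since $\mathbf E\|\phi\bar x\|^2\le\Gamma^2d$.
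- In Step 3, clip the centered $\phi$ at level $\tau=C\kappa^4/\delta'$. This changes the target by at most $\delta'/4$ in operator norm. For a fixed unit $a$, the clipped $\phi$ times $(a\cdot\bar x)^2$ has subexponential norm $O(\tau\kappa^2)$. Bernstein's inequality and a union bound over a $1/4$-net of size $9^d$ give the required accuracy.

A union bound over all estimates completes the proof. Forming and diagonalizing the matrices dominates the running time. ∎

**Proposition 2.6 (Two Moments Capture All Chains).** For every $\eta\in(0,1)$ there is $\delta=(\sigma\beta\eta/(|\mathcal Y|\Gamma))^{2^{O(R)}}$ with the following property. With probability at least $1-\beta/2$ over $\theta$, every $\delta$-closed sequence satisfies $\mathrm{gap}(\pi,V_R)\le\eta$ for all types $\pi$ of weight at most $R$.

*Proof.* Set $\delta_R=\eta$ and $\delta_{r-1}=(\sigma\beta\delta_r/(|\mathcal Y|\Gamma))^{C}$, and let $\delta=\delta_0$.

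For a type $\pi$ of weight $r\le R$ whose last entry is at least $3$, let $\pi'$ be $\pi$ with that entry decreased by one. Apply Proposition 2.3 to $B_{\pi'}$, with null threshold $\delta_{r-1}$ and derivative threshold $\delta_r/(2R)$. Its hypothesis holds by (P3). There are at most $|\mathcal Y|2^R$ types, so all of these conclusions hold with probability at least $1-\beta/2$. Fix such a $\theta$.

We show by induction on $r$ that $\mathrm{gap}(\pi,V_r)\le\delta_r$ for all $\pi$ of weight at most $r$. The case $r=0$ is vacuous. For the inductive step, it suffices to treat $\pi$ of weight exactly $r$. Let $s$ be its length and $j$ its last entry.

A chain vector of type $\pi$ has the form $G[a_1,\dots,a_{j-1},\cdot]$, where $G$ is a symmetric tensor of order $j$. If $s=1$, then $G=T_j^c$. Otherwise $G=K_j[v,\cdot,\dots,\cdot]$, where $v$ is a chain vector of smaller weight. In that case $\|v\|\le\Gamma$ and $\mathrm{dist}(v,V_{r-1})\le\delta_{r-1}$. Fix a unit vector $u\perp V_r$. We must bound $G[a_1,\dots,a_{j-1},u]$.

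Suppose first that $j\le2$, or that all $a_i$ lie in $V_{r-1}$. Replace $v$, if present, by its projection onto $V_{r-1}$. Then (1), together with (C1) or (C2), gives
$$|G[a_1,\dots,a_{j-1},u]|\le\Gamma\delta_{r-1}+\Gamma\delta\le2\Gamma\delta_{r-1}.\tag{3}$$
This settles the case $j\le2$.

Now let $j\ge3$, and let $u'\perp V_{r-1}$ lie in the unit ball. Consider the tuple of arguments for $B_{\pi'}$ that consists of the arguments defining $v$, followed by $a_2,\dots,a_{j-2},u',u$.

By induction, $\mathrm{gap}(\pi',V_{r-1})\le\delta_{r-1}$. Both $u$ and $u'$ are orthogonal to $V_{r-1}$, and the last two slots of $B_{\pi'}$ are interchangeable by (P1). So this tuple is $\delta_{r-1}$-null. By the choice of $\theta$, the value of $\partial_{a_1}B_{\pi'}$ on it has magnitude at most $\delta_r/(2R)$.

Expand this derivative by (P2). The term $i=s$ is $G[a_1,\dots,a_{j-2},u',u]$. Each term with $i<s$ is the inner product of $u$ with a chain vector of weight $r-s+i\le r-1$. By induction, it has magnitude at most $\delta_{r-1}$. Hence
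$$|G[a_1,\dots,a_{j-2},u',u]|\le\delta_r/(2R)+R\delta_{r-1}.\tag{4}$$

Finally, in $G[a_1,\dots,a_{j-1},u]$, replace the $a_i$ one at a time by their projections onto $V_{r-1}$. By the symmetry of $G$, each change is bounded by (4). The resulting expression is bounded by (3). The total is at most $\delta_r/2+(R^2+2\Gamma)\delta_{r-1}\le\delta_r$. ∎

### 2.4 Chains Suffice for Prediction

**Proposition 2.7.** There are $R$ and $\eta$, with $R$ and $\log(1/\eta)$ at most $\mathrm{poly}(k,L,\kappa,|\mathcal Y|,1/\epsilon)$, such that the following holds for every $\theta$. If $\mathrm{gap}(\pi,V)\le\eta$ for all types $\pi$ of weight at most $R$, then $V$ satisfies the prediction guarantee of Theorem 1.3.

*Proof.* Fix $W$ and $\psi$, and let $\psi_c(z)=\psi(z+W\mathbf Ex,c)$. By Fact A.1, there are polynomials $p_c$ with
$$\mathbf E|\psi_c(z)-p_c(z)|\le\epsilon/(8|\mathcal Y|)$$
for every $2\kappa\sqrt k$-subgaussian vector $z$. They have degree at most $m$, and their coefficients have total magnitude at most $Q$. Here $m$ and $\log Q$ are polynomial in the parameters and do not depend on $W$ or $\psi$. Set
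$$n=\Big\lceil\frac{16kL^2\kappa^2}{\epsilon^2}\Big\rceil,\qquad\gamma=\frac{\epsilon}{4|\mathcal Y|Q(C\kappa m)^{Cm}},\qquad R=m(n+1)^2,\qquad\eta=\frac{\epsilon\gamma^n}{4L\kappa\sqrt k}.$$

*Splitting $W$.* We use an energy-increment decomposition, in the style of [Tao07]. For $1\le i\le n+1$, let $\mathcal C_i$ be the closed symmetric convex hull of the chain vectors whose types have length at most $i$ and entries at most $m$. These types have weight at most $R$, so every point of $\mathcal C_i$ is within $\eta$ of $V$.

For a row $w$ of $W$, let $v_i$ be the point of $\gamma^{-i}\mathcal C_i$ nearest to $w$, and let $u_i=w-v_i$. Then $u_i\cdot(z-v_i)\le0$ for all $z\in\gamma^{-i}\mathcal C_i$. Taking $z=0$ shows that $\|u_i\|^2+\|v_i\|^2\le1$. By the symmetry of $\mathcal C_i$, it follows that
$$|u_i\cdot z|\le\gamma^i\quad\text{for all }z\in\mathcal C_i.\tag{5}$$

The sets $\gamma^{-i}\mathcal C_i$ are nested. Taking $z=v_i$ at level $i+1$ gives
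$$\|v_{i+1}-v_i\|^2\le\|u_i\|^2-\|u_{i+1}\|^2 .$$
Sum this over the rows and over $i\le n$. For some $i\le n$ we obtain $W=A+E+U$, where $A$ has rows $v_i$, $U$ has rows $u_{i+1}$, and $\|E\|_F^2\le k/n$.

*Approximate independence.* Consider a joint cumulant of at most one label indicator and at most $m$ coordinates of $A\bar x$ and $U\bar x$. Call it *mixed* if it involves a row $u$ of $U$, and also involves either the label or a row $v$ of $A$. Every mixed cumulant has magnitude at most $\gamma$:

- If it involves the label, it equals $u\cdot T_j^c[\dots,\cdot]$, and $T_j^c[\dots,\cdot]\in\mathcal C_1$.
- Otherwise it equals $u\cdot K_j[v,\dots,\cdot]$, and $K_j[v,\dots,\cdot]\in\gamma^{-i}\mathcal C_{i+1}$.

In both cases, (5) at level $i+1$ gives the bound.

Let $\bar x'$ be a copy of $\bar x$ independent of $(x,y)$. Replacing $U\bar x$ by $U\bar x'$ sets the mixed cumulants to zero and preserves the others. Expand $p_c$ into products of coordinates of $A\bar x$ and $U\bar x$, and expand each moment into cumulants. Using (1) for the other blocks,
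$$\Big|\mathbf E\Big[\mathbf 1(y=c)\big(p_c(A\bar x+U\bar x)-p_c(A\bar x+U\bar x')\big)\Big]\Big|\le Q(C\kappa m)^{Cm}\gamma=\frac\epsilon{4|\mathcal Y|}.$$

*Freezing the independent part.* Both $A\bar x+U\bar x$ and $A\bar x+U\bar x'$ are $2\kappa\sqrt k$-subgaussian. Summing over $c$ and passing from $p_c$ to $\psi_c$,
$$\mathbf E\,\psi_y(A\bar x+U\bar x')\le\mathbf E\,\psi_y(A\bar x+U\bar x)+\epsilon/2\le\mathbf E\,\psi_y(W\bar x)+3\epsilon/4 .$$
The last step uses $L\,\mathbf E\|E\bar x\|\le L\kappa\sqrt{k/n}\le\epsilon/4$. Fix a value of $\bar x'$ for which the conditional loss is at most its average.

Let $W'$ be obtained by projecting the rows of $A$ onto $V$. Each row moves by at most $\gamma^{-n}\eta$, so replacing $A\bar x$ by $W'\bar x$ changes the loss by at most $L\kappa\sqrt k\,\gamma^{-n}\eta=\epsilon/4$. Collecting the constant terms into $b$ completes the proof. ∎

### 2.5 Proof of Theorem 1.3

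Take $R$ and $\eta$ from Proposition 2.7, and take $\delta$ from Proposition 2.6. With probability at least $1-\beta$, the conclusions of Lemma 2.5 and Proposition 2.6 both hold. Then $V_R$ satisfies the hypothesis of Proposition 2.7, which gives the prediction guarantee.

The quantities $R$, $\log\Gamma$ and $\log(1/\eta)$ are polynomial in $k,L,\kappa,|\mathcal Y|$ and $1/\epsilon$. So the bound $M_0$ of Lemma 2.5 has the form claimed for $M$. ∎

## 3 Algorithmic Applications

### 3.1 Regular Marginals and Lipschitz Models

**Lemma 3.1.** Let $\kappa\ge1$.

1. A density $e^{-f}$ with $f(x)-\|x\|^2/(2\kappa^2)$ convex is $\kappa$-regular.
2. A distribution on $\{\pm1\}^d$ whose covariance is at most $\kappa^2I$ under every field is $2\kappa$-regular.

The condition in part 2 is the semi-log-concavity of [ES22]. Passing to a log-concave measure by adding Gaussian noise is in the spirit of [BB19].

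*Proof.* The hypothesis of part 1 is preserved by fields, so Fact A.2 applies.

For part 2, let $s=2\kappa^2$ and $z=x+\sqrt s\,\xi$, with $\xi$ an independent standard Gaussian. Since $\|x\|$ is constant, the density of $z$ is proportional to $\exp(-\|z\|^2/(2s)+\Lambda(\theta+z/s))$. The Hessian of its logarithm is at most $(-1/s+\kappa^2/s^2)I=-I/(2s)$.

Given a polynomial $p$, let $\tilde p$ be the polynomial satisfying $\mathbf E_\xi\,\tilde p(x+\sqrt s\,\xi)=p(x)$ for all $x\in\mathbb R^d$. Jensen's inequality, Fact A.2 and the Hermite expansion in $\xi$ give, in turn,
$$\mathrm{Var}\,p(x)\le\mathrm{Var}\,\tilde p(z)\le2s\,\mathbf E\|\nabla\tilde p(z)\|^2=2\sum_{j\ge1}\frac{s^j}{(j-1)!}\,\mathbf E\|\nabla^jp(x)\|_F^2 .$$
The coefficients are at most $(2\kappa)^{2j}$. ∎

**Corollary 3.2.** In the setting of Theorem 1.3 with $\mathcal Y=\{\pm1\}$, resources of the same form suffice to output, with probability $1-\beta$, a classifier of error at most
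$$\inf_{g,W}\tfrac12\mathbf E|y-g(Wx)|+\epsilon .$$
The infimum is over $L$-Lipschitz $g:\mathbb R^k\to[-1,1]$ and matrices $W$ with rows of norm at most one.

*Proof.* Apply Theorem 1.3 to $\psi(z,y)=|y-g(z)|/2$. By Fact A.1, the function $g(W'x+b)$ is $\epsilon$-close in $L_1$ to a polynomial of degree $\mathrm{poly}(kL\kappa/\epsilon)$ in the projection of $x$ onto $V$. Run the algorithm of Fact A.3 on fresh projected examples, and rescale $\epsilon$ and $\beta$. ∎

### 3.2 Learning Functions of Halfspaces

A halfspace on the cube need not be close to a Lipschitz function of one linear form. Separating its largest weights from the rest, as in [Ser07], shows that boundedly many forms suffice.

**Lemma 3.3.** Let $x\in\{\pm1\}^d$ have law proportional to $\exp(\frac12x^\top Jx+h\cdot x)$. Suppose that $J$ is symmetric, and that $|h_i|\le\lambda$ and $\sum_j|J_{ij}|\le\lambda$ for all $i$, where $\lambda\ge1$. Every halfspace agrees, except with probability $5\epsilon$, with a $[-1,1]$-valued $L$-Lipschitz function of at most $H+1$ unit linear forms. Here $H,L\le\mathrm{poly}(e^\lambda/\epsilon)$.

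*Proof.* Set $\rho=\epsilon e^{-10\lambda}$, $H=\lceil C/(\rho\epsilon^2)\rceil$ and $\gamma=\epsilon\sqrt\rho/C$. Let the halfspace be $\mathrm{sign}(w\cdot x-b)$, with $|w_1|\ge|w_2|\ge\cdots$. Call the first $H$ coordinates the *head* and the rest the *tail*. Let $s$ be the Euclidean norm of the tail of $w$.

If $s=0$, the halfspace is a $1$-Lipschitz function of the head bits. Assume now that $s>0$. We claim that
$$\Pr[|w\cdot x-b|\le\gamma s]\le5\epsilon.\tag{6}$$

Let $J'=J+\lambda I\succeq0$, and let $\zeta=J'^{1/2}x+\xi$ with $\xi$ an independent standard Gaussian. Given $\zeta$, the bits of $x$ are independent, with field $h+J'^{1/2}\zeta=h+J'x+J'^{1/2}\xi$.

The $i$-th coordinate of $J'^{1/2}\xi$ has variance at most $2\lambda$. So, except with probability $\epsilon$, the $i$-th field has magnitude at most $t=3\lambda+2\sqrt{\lambda\log(1/\epsilon)}$. Call $i$ *good* when this happens. A good bit has conditional variance at least $e^{-2t}\ge\rho$.

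By Markov's inequality, except with probability $4\epsilon$, at least half of the head is good and the good tail coordinates carry at least half of $s^2$. Condition on such a $\zeta$. There are two cases.

- If $\gamma s\le|w_H|$, apply Fact A.4(i) to the good head coordinates. The probability in (6) is $O(1/\sqrt{\rho H})\le\epsilon$.
- Otherwise, all tail weights have magnitude less than $\gamma s$. Apply Fact A.4(ii) to the good tail coordinates, conditioning on the others. The probability is $O(\gamma/\sqrt\rho)\le\epsilon$.

This proves (6).

Clip $(w\cdot x-b)/(\gamma s)$ to $[-1,1]$. By (6), the result equals the halfspace except with probability $5\epsilon$. It is a function of the head bits and the unit form $w_{\rm tail}\cdot x/s$. This function is $(1/\gamma)$-Lipschitz on $\{\pm1\}^H\times\mathbb R$, because distinct heads are at distance at least $2$. In both cases ($s=0$ and $s>0$), take a Lipschitz extension to the whole space and clip it to $[-1,1]$. ∎

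*Proof of Theorem 1.4.* We first check the hypotheses in each setting.

**(a)** Give $D$ the uniform marginal, and let $\theta_i=\frac12\log\frac{p_i}{1-p_i}$ with $p_i=\nu_i-\alpha+2\alpha U_i$. As a function of $U_i$, this has first derivative in $[4\alpha,2]$ and second derivative of magnitude at most $4$. So $\theta$ is $4\alpha$-smoothed. The covariance is at most $I$ under every field, so Lemma 3.1 applies. Lemma 3.3 applies with $J=0$ and $\lambda=\log(1/\alpha)$.

**(b)** The field is $\sigma$-smoothed, Lemma 3.1 applies, and Lemma 3.3 applies with parameter $\lambda+1$.

**(c)** Lemma 3.1 applies. Since $\nabla^2f\preceq\kappa^2I$, the Cramér–Rao inequality shows that every unit linear form has variance at least $\kappa^{-2}$. Such a form is log-concave, so its density is at most $\kappa$. Hence each halfspace agrees with a $(\kappa/\epsilon)$-Lipschitz ramp except with probability $2\epsilon$.

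Now take any Boolean function of $k$ halfspaces. Replace each halfspace by its Lipschitz approximation with accuracy parameter $\epsilon/(10k)$. Replace the outer Boolean function by its multilinear extension, which maps $[-1,1]^k$ to $[-1,1]$ and is $1$-Lipschitz in each coordinate.

The composition agrees with the original function except with probability $\epsilon/2$. For fixed $\alpha,\lambda,\kappa$, its Lipschitz constant and its number of linear forms are $\mathrm{poly}(k/\epsilon)$. Corollary 3.2, applied with accuracy $\epsilon/2$, completes the proof. ∎

## 4 Statistical Query Lower Bound

An SQ algorithm with tolerance $\tau$ receives the expectations of $[-1,1]$-valued functions up to additive error $\tau$. We adapt the parity argument of [BFJ+94].

*Proof of Proposition 1.5.* Let $t$ be the largest odd integer that is at most $1/(256\epsilon^2)$. Since $d\ge100t$, two random $t$-subsets of $[d]$ share more than $t/2$ elements with probability at most $2^t(t/d)^{t/2}\le5^{-t}$. So there is a family of $2^t$ such subsets with pairwise symmetric differences of size at least $t$. Choose $S$ uniformly from this family, and let $y=\chi_S(x)=\prod_{i\in S}x_i$. Fix any outcome of the smoothing. Then $|\mathbf Ex_i|\le1/2$ for all $i$.

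By Chebyshev's inequality, $\sum_{i\in S}x_i$ takes some value with probability at least $1/(4\sqrt t)$. The parity is constant on this event. Consider the two halfspaces with thresholds just below and just above this value. One of them, or its negation, has correlation at least $1/(4\sqrt t)$ with $y$. Hence $\mathrm{OPT}\le1/2-2\epsilon$.

Distinct parities in the family have correlation at most $2^{-t}$ in magnitude, so their Gram matrix has operator norm at most $2$. It follows that any $\phi:\{\pm1\}^d\to[-1,1]$ has $|\mathbf E[\phi\chi_S]|>\tau$ for at most $2/\tau^2$ sets $S$.

We may assume that $\tau\le\epsilon$. Fix the algorithm's randomness, and answer each query $q_0(x)+yq_1(x)$ by $\mathbf Eq_0$. Suppose it makes $N$ queries. For all but $2(N+1)/\tau^2$ sets $S$, these answers are valid and the output has error at least $1/2-\epsilon/2>\mathrm{OPT}+\epsilon$. So success with probability $2/3$ requires $(N+1)/\tau^2\ge2^t/3$. ∎

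## Appendix A: Additional Preliminaries

**Fact A.1 (Polynomial Approximation).** Let $L,\rho\ge1$ and $\epsilon\in(0,1)$, and let $\psi:\mathbb R^k\to[-1,1]$ be $L$-Lipschitz. There is a polynomial $p$ such that $\mathbf E|\psi(z)-p(z)|\le\epsilon$ for every $\rho$-subgaussian $z$. Its degree, and the logarithm of the total magnitude of its coefficients, are at most $\mathrm{poly}(kL\rho/\epsilon)$.

*Proof.* Let $r=\rho\sqrt k/\epsilon$, so that $\Pr[\|z\|>r]\le\epsilon^2$. Multiply $\psi$ by a $1$-Lipschitz cutoff that equals one on the ball of radius $r$ and vanishes outside radius $r+1$. Then convolve with $\mathcal N(0,s^2I)$, where $s=\epsilon/(2L\sqrt k)$. These two steps cost at most $2\epsilon$.

The result has the form $\int c(\omega)e^{i\omega\cdot z}d\omega$ with $|c(\omega)|\le(r+1)^ke^{-s^2\|\omega\|^2/2}$. Thus $\int|c|\le Q_0=(Cr/s)^k$. Discarding the frequencies with $\|\omega\|>\Omega$ costs at most $Q_0e^{-s^2\Omega^2/4}$, which is at most $\epsilon$ for a polynomially large $\Omega$.

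Replace $e^{i\omega\cdot z}$ by its Taylor polynomial of degree $m$. The expected error is at most $Q_0(C\rho\Omega/\sqrt m)^{m+1}$, which is at most $\epsilon$ for a polynomially large $m$. The coefficients have total magnitude at most $Q_0e^{\sqrt k\,\Omega}$. Take the real part and rescale $\epsilon$. ∎

**Fact A.2 ([BL76]).** If $z$ has density $e^{-f}$ and $f(z)-\|z\|^2/(2s)$ is convex, then $\mathrm{Var}\,p(z)\le s\,\mathbf E\|\nabla p(z)\|^2$ for every polynomial $p$.

**Fact A.3 ($L_1$ Polynomial Regression, [KKMS08]).** For any distribution on $\mathbb R^n\times\{\pm1\}$, degree-$m$ $L_1$ regression followed by thresholding and validation uses $\mathrm{poly}((n+1)^m,1/\epsilon,\log(1/\beta))$ examples and time. With probability $1-\beta$, it returns a classifier of error at most $\inf_{\deg p\le m}\frac12\mathbf E|y-p(x)|+\epsilon$.

**Fact A.4 (Kolmogorov–Rogozin and Berry–Esseen; see [Pet95]).** Let $X$ be a sum of independent real random variables $X_i$.

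(i) Suppose that $n$ of the $X_i$ give probability at most $1-p$ to every closed interval of length $r$. Then $X$ gives probability $O(1/\sqrt{np})$ to every interval of length $2r$.

(ii) Suppose that $|X_i-\mathbf EX_i|\le r$ for all $i$. Then $X$ gives probability $O((\ell+r)/\sqrt{\mathrm{Var}\,X})$ to every interval of length $\ell$.
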